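\documentclass[onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\FF}{{\mathbb F}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\ZF}{{\mathbb Z}_4}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\card}[1]{\lvert #1 \rvert}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{The extended dualized Kerdock codes are better than linear\\ by a power of the length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For odd $k\geq 5$, the Gray image of the extended dualized Kerdock code $\hat{\mathcal K}^*_{k+1}$ has length $n_k=2^{2k+1}-2^{k+1}+2^{(k-1)/2}$ and $2^{2k+2}$ codewords. We prove that its minimum distance exceeds that of the best binary linear code of the same length and size by more than $n_k^{1/8}/3000$ and by at most $1.2\,n_k^{1/4}$. If only projective linear codes are admitted, the gap has the exact order $n_k^{1/4}$. The case $k=5$ is the non-existence of a binary linear $[1988,12,992]$ code, due to Kiermaier, Wassermann and Zwanzger. Our proof needs neither a computer nor code tables.

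As a by-product, for odd $k$ a binary linear code of redundancy $2k+2$ and minimum distance at least $6$ has length at most $2^{k+1}-(2^{(k+1)/2}-4)/10$.
\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} \cite{KWZ}, Kiermaier, Wassermann and Zwanzger compare the extended dualized Kerdock codes $\hat{\mathcal K}^*_{k+1}$ of \cite{KZ} with binary linear codes. Throughout, $k$ is an odd positive integer and
\[
 Q=2^{(k+1)/2},\qquad d_k=2^{2k}-2^k=\frac{Q^4}{4}-\frac{Q^2}{2},\qquad n_k=2d_k+\frac Q2 .
\]
For $k\geq3$, the Gray image of $\hat{\mathcal K}^*_{k+1}$ is a binary $(n_k,2^{2k+2},d_k)$ code. Let $\ell_k$ be the largest minimum distance of a binary linear $[n_k,2k+2]$ code. The Gray image is \emph{better-than-linear} (BTL) if $\ell_k<d_k$.

For $k=3$, this inequality can be read off the code tables. The main theorem of \cite{KWZ} establishes it for $k=5$: no binary linear $[1988,12,992]$ code exists. That paper ends by asking about the later members of the series. We show that the gap $d_k-\ell_k$ is always positive and grows as a power of the length. Recall that a linear code is \emph{projective} if the columns of a generator matrix are nonzero and pairwise distinct.

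\begin{theorem}\label{main}
For every odd $k\geq5$,
\[
 \frac{\sqrt Q}{3000}<d_k-\ell_k\leq Q .
\]
The largest minimum distance $\ell_k'$ of a projective binary linear $[n_k,2k+2]$ code satisfies $Q/64<d_k-\ell'_k\leq Q$.
\end{theorem}

Since $n_k^{1/4}<Q<1.2\,n_k^{1/4}$, the gap lies between $n_k^{1/8}/3000$ and $1.2\,n_k^{1/4}$. We do not determine its exact order for unrestricted linear codes. The constants are not optimized, and the first inequality says more than $\ell_k<d_k$ only for $k\geq47$.

The lower bounds on the gap come from a length bound which holds for a whole range of distances.

\begin{theorem}\label{length}
Let $k\geq5$ be odd and let $d$ be an integer with $2^{2k-1}\leq d\leq d_k$. Every binary linear $[n,2k+2,\geq d]$ code satisfies
\[
 n>2d+\frac Q2+\frac{\sqrt Q}{1500}.
\]
If the code is projective, then $n>2d+Q/2+Q/32$.
\end{theorem}

For comparison, the Griesmer bound \cite{Griesmer} at $d=d_k$ is $n\geq 2d+1$. One of our lemmas also applies to the linear competitors of the Preparata codes, which have length $2^{k+1}$, redundancy $2k+2$ and minimum distance $6$.

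\begin{theorem}\label{preparata}
For odd $k$, every binary linear $[n,n-2k-2,\geq6]$ code satisfies $n\leq 2^{k+1}-(Q-4)/10$.
\end{theorem}

For $k\geq9$ this sharpens the bound $n\leq2^{k+1}-2$ of Brouwer and Tolhuizen \cite{BT}; see \cite{CP} for its formulation in terms of Sidon sets.

The proof in \cite{KWZ} combines residual codes and table lookups with an integer linear program. We also begin by excluding large weights through a residual code, but then argue with third and fourth moments. Such moment inequalities go back to Sidelnikov \cite{Sidelnikov}, Tiet\"av\"ainen \cite{Tietavainen} and Levenshtein \cite{Levenshtein}. Related positivity arguments lead to a fourth-root threshold for eigenvalues of dense graphs \cite{RST,JMTZ}. In our setting the moments give only about $n\geq 2d+Q/2$, which is the length of the Gray image itself.

To get past this point, we show that the weights of a linear code near this length can be rounded, with a very small error, to the indicator function of a set. That set is then ruled out by a robust form of the parity argument behind Nyberg's bound for vectorial bent functions \cite{Nyberg}. Another quantitative use of Nyberg's argument is due to Beierle and K\"olsch \cite{BK}. The rounding step is similar in spirit to the theorem of Friedgut, Kalai and Naor \cite{FKN}. The proofs of Theorems~\ref{length} and~\ref{preparata} do not rely on any of these results.

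\section{The $\ZF$-linear codes and a linear competitor}
Submodules of $\ZF^n$ are called $\ZF$-linear codes. The Gray map replaces the symbols $0,1,2,3$ by $00,10,11,01$, and the Lee distance of two words equals the Hamming distance of their images. Thus a $\ZF$-linear code yields a binary code of twice the length, with the same size and minimum distance. The Kerdock codes and codes with the Preparata parameters arise in this way \cite{HKCSS}. A list of BTL Gray images is given in \cite[Table~I]{KWZ}. About $\hat{\mathcal K}^*_{k+1}$ we need only the following.

\begin{theorem}[{\cite[Th.~5]{KZ}}]
For odd $k\geq3$, the $\ZF$-linear code $\hat{\mathcal K}^*_{k+1}$ has length $n_k/2$, size $4^{k+1}$ and minimum Lee distance $d_k$.
\end{theorem}

Puncturing a first-order Reed--Muller code in a standard way gives a linear code that comes close.

\begin{example}\label{competitor}
Let $k\geq5$, let $F$ be the field with $Q^2=2^{k+1}$ elements, and let $\pi:F\to\FF_2^k$ be a linear surjection. As columns of a generator matrix take the $2d_k$ vectors
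\[
 (1,z,z')\in\FF_2\times F\times\FF_2^k,\qquad z'\neq\pi(z^3).
\]
The codewords are evaluations of affine functions of $(z,z')$. A non-constant affine function takes the value $1$ at $2^{2k}$ points of $F\times\FF_2^k$. On the omitted points it has the form $\Tr(\mu z^3+\nu z)+c$ with $(\mu,\nu)\neq(0,0)$. The Carlitz--Uchiyama bound \cite{CU} gives $\card{\sum_{z\in F}(-1)^{\Tr(\mu z^3+\nu z)}}\leq2Q$, so at most $2^k+Q$ ones are omitted. Hence all nonzero affine functions give words of weight at least $d_k-Q$. Putting back $Q/2$ of the omitted columns, we obtain a projective $[n_k,2k+2,\geq d_k-Q]$ code.
\end{example}

\section{Preliminaries}

\subsection{The Fourier transform}
Let $G=\FF_2^m$ and $\chi_u(y)=(-1)^{u\cdot y}$. For $g,g':G\to\RR$ and $A\subseteq G$ put
\[
 \hat g(y)=\sum_{u}g(u)\chi_u(y),\qquad (g*g')(u)=\sum_v g(v)g'(u+v),\qquad g(A)=\sum_{u\in A}g(u).
\]
The norms $\norm{\cdot}_1$, $\norm{\cdot}_2$ and the inner product are taken with respect to counting measure. We write $1_A$ for the indicator function of $A$, $\delta_a$ for $1_{\{a\}}$, and $\EE_A$ for the average over $A$. We use the standard identities $\hat{\hat g}=\card G g$, $\widehat{g*g'}=\hat g\,\widehat{g'}$ and $\norm{\hat g}_2^2=\card G\norm g_2^2$. For a subspace $V$ and $v\in G$,
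\begin{equation}\label{poisson}
 \sum_{y\in V}\hat g(y)\chi_v(y)=\card V\, g(v+V^\perp).
\end{equation}
If a function is a non-negative combination of characters, then so are its powers. In particular, they have non-negative average over every subspace.

\subsection{A parity obstruction}
\begin{lemma}\label{parity}
Let $\card G\geq2Q$, and let $x:G\to\RR$ be such that $\hat x(y)$ is an odd multiple of $Q$ for all $y\neq0$. Then every $S\subseteq G$ satisfies
\[
 \norm{x-1_S}_2^2+\bigl|\card S-Q^2\bigr|\geq Q/2 .
\]
\end{lemma}
\begin{IEEEproof}
Put $\xi=x-1_S$ and $h=\bigl|\card S-Q^2\bigr|$. Let $V$ be a subspace of size $2Q$. By (\ref{poisson}), for every $v\in G$,
\[
 \sum_{y\in V\setminus\{0\}}\hat\xi(y)\chi_v(y)
 =\sum_{y\in V\setminus\{0\}}\hat x(y)\chi_v(y)-2Q\,\card{S\cap(v+V^\perp)}+\card S .
\]
The sum on the right has an odd number of terms, so it is an odd multiple of $Q$. As $2Q$ divides $Q^2$, the left side is within $h$ of an odd multiple of $Q$. Its square is therefore at least $Q^2-2Qh$. Averaging over $v$ gives
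\[
 \sum_{y\in V\setminus\{0\}}\hat\xi(y)^2\geq Q^2-2Qh .
\]
Now choose $V$ uniformly at random. A given $y\neq0$ lies in $V$ with probability $(2Q-1)/(\card G-1)\leq2Q/\card G$. Hence $Q^2-2Qh\leq 2Q\norm{\hat\xi}_2^2/\card G=2Q\norm\xi_2^2$.
\end{IEEEproof}

This lemma already yields the by-product.

\begin{IEEEproof}[Proof of Theorem~\ref{preparata}]
Puncturing once gives an $[n-1,n-2k-2,\geq5]$ code. The columns of its parity check matrix and the zero vector form a set $S$ of $n$ points in $G=\FF_2^{2k+1}$ whose $\binom n2$ pairwise sums are distinct. Since $\card G=Q^4/2$, we have $n=Q^2-h=\alpha Q^2$ with $h\geq0$ and $0\leq\alpha\leq1$.

Let $X=\widehat{1_S}$. Then $\EE_GX^2=n$, $\EE_GX^4=3n^2-2n$ and $X(0)=n$, so
\begin{align*}
 \frac1{\card G}\sum_{y\neq0}(X(y)^2-Q^2)^2
 &=3n^2-2n-2nQ^2+Q^4-\frac{2(n^2-Q^2)^2}{Q^4}\\
 &=(1-\alpha)(2\alpha^3+2\alpha^2-\alpha+1)Q^4+(4\alpha^2-2\alpha)Q^2-2\;\leq\;(4h+2)Q^2 .
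\end{align*}
Define $x$ by $\hat x(0)=n$ and, for $y\neq0$, by $\hat x(y)=Q$ if $X(y)\geq0$ and $\hat x(y)=-Q$ otherwise. From $(\card X-Q)^2\leq(X^2-Q^2)^2/Q^2$ we get $\norm{x-1_S}_2^2\leq4h+2$. Lemma~\ref{parity} now gives $5h+2\geq Q/2$.
\end{IEEEproof}

\subsection{Rounding}
The next lemma turns an $\ell^1$-bound $\gamma Q$ on a rounding error into a bound of order $\gamma^2$ on its squared $\ell^2$-norm.

\begin{lemma}\label{rounding}
Let $\card G=Q^4$ with $Q\geq8$, let $H$ be a subspace of index $2$, and let $1\leq\gamma\leq Q/20$. For $x:G\to[0,5/4]$ put $S=\{u\mid x(u)>1/2\}$ and $\xi=x-1_S$. Suppose that
\[
 \norm x_2\geq Q,\qquad \norm\xi_1\leq\gamma Q,\qquad \sum_{u\neq0}\bigl((x*x)(u)-2\cdot1_H(u)\bigr)^2\leq\gamma^2Q^2 .
\]
Then $\norm\xi_2^2\leq64\gamma^2$ and $\bigl|\card S-Q^2\bigr|\leq129\gamma^2$.
\end{lemma}
\begin{IEEEproof}
Put $\bar x=(x+1_S)/2$. Pointwise we have $\card\xi\leq x$ and $0\leq\bar x\leq\frac32x$. For a two-element set $e=\{v,w\}\subseteq G$ let
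\begin{equation}\label{ze}
 z_e=x(v)x(w)-1_S(v)1_S(w)=\xi(v)\bar x(w)+\bar x(v)\xi(w).
\end{equation}
The product $x(v)x(w)$ lies in $[1/4,25/16]$ if $e\subseteq S$, and in $[0,5/8]$ otherwise. Thus $\card{z_e}\leq3/4$.

For $u\neq0$, let $\mathcal P_u$ be the partition of $G$ into the pairs with sum $u$. Define functions on $G\setminus\{0\}$ by
\begin{align*}
 \varepsilon(u)&=(x*x)(u)-2\cdot1_H(u), & M(u)&=\#\{e\in\mathcal P_u\mid e\subseteq S\}-1_H(u),\\
 Y(u)&=\sum_{e\in\mathcal P_u}\card{z_e}, & K(u)&=\sum_{e\in\mathcal P_u}\ \sum_{e'\in\mathcal P_u\setminus\{e\}}\card{z_e}\card{z_{e'}} .
\end{align*}
Then $M(u)$ is an integer, and
\begin{equation}\label{nearint}
 \sum_{e\in\mathcal P_u}z_e=\varepsilon(u)/2-M(u).
\end{equation}

We first bound $Y$ in terms of $K$ and $\varepsilon$. Fix $u$, let $z$ be a term of largest absolute value in the sum (\ref{nearint}), and put $R=Y(u)-\card z$. The distance from $z$ to $\ZZ$ is at most $R+\card{\varepsilon(u)}/2$ by (\ref{nearint}). It is at least $\card z/3$ because $\card z\leq3/4$. Hence $Y(u)\leq4R+\frac32\card{\varepsilon(u)}$. Moreover $K(u)=\sum_e\card{z_e}(Y(u)-\card{z_e})\geq Y(u)R$. Therefore $Y^2\leq4K+\frac32\card\varepsilon Y$, which implies
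\begin{equation}\label{YK}
 Y\leq2\sqrt K+\tfrac32\card\varepsilon .
\end{equation}

Next we bound the sum of $K$. For $e\in\mathcal P_u$, (\ref{ze}) gives $\card{z_e}\leq\frac32\sum_{v\in e}\card{\xi(v)}x(u+v)$. Distinct pairs in $\mathcal P_u$ are disjoint, so
\[
 \sum_{u\neq0}K(u)\leq\frac94\sum_{v\neq v'}\card{\xi(v)}\card{\xi(v')}\sum_ux(u+v)x(u+v')=\frac94D,
\]
where $D=\sum_{u\neq0}(\card\xi*\card\xi)(u)\,(x*x)(u)$. Since $\card\xi\leq x$, we have $\sum_{u\neq0}(\card\xi*\card\xi)(u)^2\leq D$. Using $x*x\leq2+\card\varepsilon$ outside $0$ and the Cauchy--Schwarz inequality, we obtain
\[
 D\leq2\norm\xi_1^2+\norm\varepsilon_2\sqrt D\leq2\gamma^2Q^2+\gamma Q\sqrt D .
\]
So $\sqrt D\leq2\gamma Q$. Now (\ref{YK}) and (\ref{nearint}) give
\begin{equation}\label{YM}
 \norm Y_2\leq\tfrac{15}2\gamma Q,\qquad\norm M_2\leq8\gamma Q .
\end{equation}

Summing $M$ over all $u\neq0$ shows $\card S(\card S-1)=Q^4-2+2\sum M(u)$. As $M$ is integer-valued, $\sum\card{M(u)}\leq\norm M_2^2$. Hence
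\[
 \bigl|\card S^2-Q^4\bigr|\leq\card S+2+128\gamma^2Q^2 .
\]
Division by $\card S+Q^2$ yields $\bigl|\card S-Q^2\bigr|\leq1+128\gamma^2\leq129\gamma^2$.

Finally, square the last expression in (\ref{ze}) and sum over all $(v,w)\in G^2$. The result is $2\norm\xi_2^2\norm{\bar x}_2^2+2\langle\xi,\bar x\rangle^2$. The terms with $v=w$ contribute at most $6\norm\xi_2^2$, since $\bar x\leq9/8$. The others contribute $2\sum_ez_e^2\leq2\norm Y_2^2$. Thus
\[
 \norm\xi_2^2\,(\norm{\bar x}_2^2-3)\leq\norm Y_2^2\leq57\gamma^2Q^2 .
\]
From $\bar x=x-\xi/2$ we get $\norm{\bar x}_2^2\geq\norm x_2^2-\frac54\norm\xi_1\geq\frac{15}{16}Q^2$. So $\norm{\bar x}_2^2-3\geq\frac{57}{64}Q^2$, and $\norm\xi_2^2\leq64\gamma^2$.
\end{IEEEproof}

\section{Non-existence of short binary linear $[n,2k+2,d]$ codes}
Let $k\geq5$, so that $Q\geq8$, and put $G=\FF_2^{2k+2}$ and $N=\card G=Q^4$. Suppose that a code $C$ violates Theorem~\ref{length}. Then $n\leq2d+s$ with $s=Q/2+t$, where $t=\lfloor\sqrt Q/1500\rfloor$ for the general claim and $t=\lfloor Q/32\rfloor$ for the projective claim.

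Replacing zero columns by nonzero ones and appending nonzero columns does not lower any weight. So we may assume that $n=2d+s$ and that no column is zero. As $n<N$, a projective code can be kept projective. Put
\[
 j=2t+1,\qquad\sigma=2s+1=Q+j .
\]
Either $j=1$ or $j\leq3t\leq3Q/32$, so in all cases
\begin{equation}\label{sigma}
 Q+1\leq\sigma\leq\tfrac98Q,\qquad\sigma+1\leq\tfrac54Q .
\end{equation}

Fix a generator matrix. Let $f(y)$ be the number of its columns equal to $y\in G$, and let $w(u)$ be the weight of the codeword with message $u$. Then $\hat f=n-2w$. We work with the functions
\[
 \psi=1-2f+2s\delta_0,\qquad\tau=\psi^2-1,\qquad P=\hat\psi/N .
\]
The values of $\psi$ are odd integers, so $\tau\geq0$. We have $\psi(0)=\sigma$ and $\psi(y)\leq1$ for $y\neq0$. The assumptions on $C$ and $d$ become
\begin{equation}\label{P}
 P(u)=\frac{4(w(u)-d)}N\geq0\quad(u\neq0),\qquad P(0)=1-\frac{4d}N\in\Bigl[\frac2{Q^2},\frac12\Bigr].
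\end{equation}
From $\hat P=\psi$ it follows that
\begin{equation}\label{basic}
 \card\psi\leq\norm P_1=\sigma,\qquad P*P=\delta_0+\hat\tau/N,\qquad\norm P_2^2=1+\EE_G\tau\geq1 .
\end{equation}

\subsection{The third moment}
Let $H$ be a subspace of $G$ and $p=\EE_H\psi=P(H^\perp)\geq0$. On $H$ we have $\psi-p=\sum_{u\notin H^\perp}P(u)\chi_u$. Hence $\EE_H(\psi-p)^3\geq0$, that is, $\EE_H\psi^3\geq3p\,\EE_H\psi^2-2p^3$. Here $\EE_H\psi^2\geq1+(\sigma^2-1)/\card H$. Also $\psi^3=\psi+\psi\tau$, and $\psi\tau=-\card\psi\tau$ outside $0$. Consequently
\begin{equation}\label{third}
 0\leq\sum_{y\in H\setminus\{0\}}\card{\psi(y)}\tau(y)\leq\sigma^3-\sigma-3p(\sigma^2-1)-2\card Hp(1-p^2).
\end{equation}
For $H=G$ we have $p=P(0)$. The right side decreases on $0\leq p\leq1/2$, so by (\ref{P}) we may replace $p$ by $2/Q^2$. Then $3p(\sigma^2-1)\geq6$ and $2Np(1-p^2)=4Q^2-16/Q^2$. This gives
\begin{equation}\label{W}
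 \sum_{y\neq0}\card{\psi(y)}\tau(y)\leq\sigma^3-\sigma-4Q^2 .
\end{equation}

\subsection{The large weights}
Put $\kappa=(\sigma^3-\sigma)/N$. By (\ref{sigma}), $\kappa<0.18$ and $\kappa\sigma<3$. Let $u\neq0$, $H=u^\perp$ and $p=P(0)+P(u)$. Then (\ref{third}) gives
\[
 \varphi(p):=p\,(1-p^2+3\kappa/\sigma)\leq\kappa .
\]
The function $\varphi$ is concave on $[0,\infty)$, with $\varphi(\kappa)>\kappa$ and $\varphi(7/8)>0.2>\kappa$. So $p<\kappa$ or $p>7/8$.

Suppose that $p>7/8$. Then $p(1+p)>3/2$, and hence $1-p\leq\frac23\kappa$. The columns lying in $H$ generate the residual code with respect to the codeword of $u$. Put
\[
 r=\sum_{y\in H}f(y),\qquad b=\sum_{y\in H}f(y)^2\geq r,\qquad X(v)=\sum_{y\in H}f(y)\chi_v(y).
\]
From $p=\EE_H\psi$ we get $r-s=(1-p)N/4$. We have $X(0)=X(u)=r$, and $X(v)=n-w(v)-w(u+v)\leq s$ for all other $v$. Moreover $\EE_GX=f(0)=0$, $\EE_GX^2=b$ and $\EE_GX^3\geq0$. Therefore
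\[
 \frac2N(s-r)(sr+b)^2\leq\EE_G\bigl[(s-X)(sX+b)^2\bigr]\leq sb\,(s^2-b).
\]
If $b>s^2$, this forces $r>s$. Using $sr+b\leq(s+1)b$, $\kappa=4\sigma s(s+1)/N$ and (\ref{sigma}), we then find
\[
 1-\frac{s^2}b\leq(1-p)\frac{(s+1)^2}{2s}\leq\frac{\sigma(\sigma+1)^3}{6N}<\frac38 .
\]
So in any case $b\leq\frac85s^2$. As $\tau=4f(f-1)$ outside $0$, (\ref{basic}) gives
\[
 2NP(0)P(u)\leq N(P*P)(u)=\hat\tau(u)\leq\tau(H)\leq\sigma^2+4b\leq\tfrac{13}5\sigma^2<3.3\,Q^2 .
\]
On the other hand, the left side exceeds $2NP(0)(\frac78-P(0))$. This expression is concave in $P(0)$, and it is at least $\frac{27}8Q^2$ at both ends of the interval in (\ref{P}). This is a contradiction.

Thus $P(0)+P(u)<\kappa$ for all $u\neq0$. We know that $P(0)\geq2/Q^2$. Also $1\leq\norm P_2^2\leq\frac14+\sigma\max_{u\neq0}P(u)$, so $P(u)\geq3/(4\sigma)\geq2/Q^2$ for some $u\neq0$. Hence every value of $P$, including $P(0)$, is at most $\kappa-2/Q^2$. We have proved

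\begin{lemma}\label{maxP}
For all $u\in G$,
\[
 P(u)\leq\lambda:=(\sigma^3-\sigma-2Q^2)/N<0.18 .
\]
\end{lemma}

\subsection{The fourth moment and projective codes}
The average $\EE_G\psi^4$ is the sum of $P(u_1)P(u_2)P(u_3)P(u_4)$ over all quadruples with sum $0$. We keep only the quadruples whose entries are equal in pairs. With $\rho=\EE_G\tau$, Lemma~\ref{maxP} gives
\[
 1+2\rho+\EE_G\tau^2=\EE_G\psi^4\geq3\norm P_2^4-2\sum_uP(u)^4\geq3(1+\rho)^2-2\lambda^2(1+\rho).
\]
Since $2\lambda^2<1$, it follows that
\begin{equation}\label{fourth}
 \sum_{y\in G}\tau(y)(\tau(y)-3)\geq2N(1-\lambda^2).
\end{equation}
If $C$ is projective, then $\tau$ vanishes outside $0$. The left side of (\ref{fourth}) is then less than $\sigma^4<1.61N$, while the right side exceeds $1.9N$. Therefore

\begin{lemma}\label{proj}
The code $C$ is not projective. In particular, the second claim of Theorem~\ref{length} holds.
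\end{lemma}

From now on $t=\lfloor\sqrt Q/1500\rfloor$. Let $a$ be a column of largest multiplicity, and write $\psi(a)=-\beta$. Then $\beta=\max_{y\neq0}\card{\psi(y)}$ is odd, and $3\leq\beta\leq\sigma$. Split $P=P_++P_-$ with $P_+=P\cdot1_{a^\perp}$. The transforms
\[
 \psi_\pm(y)=\widehat{P_\pm}(y)=\tfrac12\bigl(\psi(y)\pm\psi(y+a)\bigr)
\]
are integer-valued, and $P_+\geq0$ gives
\begin{equation}\label{plus}
 \card{\psi_+}\leq\psi_+(0)=(\sigma-\beta)/2 .
\end{equation}

\subsection{The case $t=0$}
Here $\sigma=Q+1$, $\tau(0)=Q^2+2Q$ and $N\lambda^2=(Q+1+2/Q)^2\leq Q^2+2Q+6$. So (\ref{W}) and (\ref{fourth}) give
\begin{align}
 \sum_{y\neq0}\card{\psi(y)}\tau(y)&\leq Q^3-Q^2+2Q,\label{W0}\\
 \sum_{y\neq0}\tau(y)(\tau(y)-3)&\geq Q^4-4Q^3-3Q^2+2Q-12.\label{F0}
\end{align}
By (\ref{W0}), $\beta\neq Q+1$.

Suppose that $\beta\leq Q-3$. For $Q=8$, let $m_i$ be the number of $y\neq0$ with $\card{\psi(y)}=i$. Then (\ref{W0}) reads $24m_3+120m_5\leq464$, so $m_3+5m_5\leq19$ and $m_5\leq3$. The left side of (\ref{F0}) is $40m_3+504m_5\leq760+304m_5\leq1672$, but the right side is $1860$.

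For $Q\geq16$, a point with $\card{\psi(y)}=Q-3$ contributes $(Q-2)(Q-3)(Q-4)$ to (\ref{W0}). This is more than half of the right side, so there is at most one such point. All other $y\neq0$ have $\card{\psi(y)}\leq Q-5$. As $\tau(\tau-3)\leq\psi^2\tau$, the left side of (\ref{F0}) is at most
\[
 (Q-5)(Q^3-Q^2+2Q)+2(Q-2)(Q-3)(Q-4)=Q^4-4Q^3-11Q^2+42Q-48 ,
\]
which is again too small.

Hence $\beta=Q-1$, $\psi_+(0)=1$ and $\psi_-(0)=-\psi_-(a)=Q$. Now $P_+$ is a probability distribution with $P_+(0)>0$, so $-1<\psi_+\leq1$. By integrality $\psi_+=1_U$, where $U$ is the subspace orthogonal to the support of $P_+$. We have $a\in U$ and $\card U=NP(0)$, so $2Q^2\leq\card U\leq N/2$.

For $y\notin\{0,a\}$, the number $\psi_+(y)+\card{\psi_-(y)}=\max\{\psi(y),\psi(y+a)\}$ is odd and at most $1$. So $\psi_-=0$ on $U\setminus\{0,a\}$ and $\psi_-=\pm1$ outside $U$. Thus $\psi_-^2=1-1_U+Q^2(\delta_0+\delta_a)$, and
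\[
 0\leq(P_-*P_-)(u)=(2Q^2-\card U)/N\qquad\text{for }u\in U^\perp\setminus\{0\}.
\]
It follows that $\card U=2Q^2$ and that $P_-*P_-$ vanishes on $U^\perp\setminus\{0\}$. So every coset of $U^\perp$ contains at most one point of the support of $P_-$. By (\ref{poisson}), $P_-(v+U^\perp)=(1-\chi_v(a))/(2Q)$ for all $v$. Hence $P_-$ takes only the values $0$ and $1/Q$.

As $2Q\card U\leq N$, there is a subspace $V$ of size $2Q$ with $V\cap U=\{0\}$. By (\ref{poisson}),
\[
 2Q\,P_-(V^\perp)=Q+\sum_{y\in V\setminus\{0\}}\psi_-(y).
\]
The left side is even and the right side is odd. This shows

\begin{lemma}\label{tzero}
The case $t=0$ does not occur.
\end{lemma}

\subsection{The remaining cases}
We are left with $t\geq1$, so that $3\leq j\leq3t\leq\sqrt Q/500$. In particular $Q\geq1500^2$ and $\sigma\leq1.001Q$. We shall apply Lemma~\ref{rounding} with
\[
 x=QP,\qquad H=a^\perp,\qquad\gamma=21j .
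\]
Clearly $1\leq\gamma\leq Q/20$. By Lemma~\ref{maxP} and (\ref{basic}),
\[
 0\leq x\leq Q\lambda\leq(1+j/Q)^3\leq1+4j/Q\leq5/4,\qquad\norm x_1=Q^2+jQ,\qquad\norm x_2\geq Q .
\]
Let $S$ and $\xi$ be as in Lemma~\ref{rounding}. Pointwise,
\[
 \card\xi\leq2x\card{1-x}=2x(1-x)+4x\max\{x-1,0\}.
\]
Summing over $G$ gives $\norm\xi_1\leq2jQ+16j\sigma\leq\gamma Q$.

It remains to check the hypothesis on $x*x$. Outside $0$ we have $\tau^2\leq\beta\card\psi\tau$. So (\ref{fourth}) and (\ref{W}) give $2N(1-\lambda^2)\leq\sigma^4+\beta\sigma^3$, and therefore
\[
 \sigma+\beta\geq2Q(1-\lambda^2)(1-3j/Q)>2Q-6j-1 .
\]
Thus $\beta\geq Q-7j$ and $\sigma-\beta\leq8j$. For $y\notin\{0,a\}$, (\ref{plus}) gives
\[
 1\geq\psi(y)=2\psi_+(y)-\psi(y+a)\geq-8j-1 .
\]
Removing the term $y=a$ from (\ref{W}) and using $j\geq3$, we obtain
\[
 \sum_{y\notin\{0,a\}}\tau(y)^2\leq(8j+1)(\sigma^3-\beta^3)\leq(8j+1)\cdot24j\sigma^2\leq201j^2Q^2 .
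\]
Furthermore $\card{\tau(0)-Q^2}\leq3jQ$ and $\card{\tau(a)-Q^2}\leq14jQ$. So $g=\tau-Q^2(\delta_0+\delta_a)$ satisfies
\[
 \norm g_2^2\leq(201+9+196)j^2Q^2\leq\gamma^2Q^2 .
\]
By (\ref{basic}), for $u\neq0$ we have
\[
 (x*x)(u)=\hat\tau(u)/Q^2=2\cdot1_H(u)+\hat g(u)/Q^2 .
\]
Since $\norm{\hat g}_2/Q^2=\norm g_2$, the last hypothesis of Lemma~\ref{rounding} holds.

All values of $\hat x=Q\psi$ are odd multiples of $Q$. Lemmas~\ref{parity} and~\ref{rounding} together now give
\[
 \frac Q2\leq\norm\xi_2^2+\bigl|\card S-Q^2\bigr|\leq193\gamma^2\leq193\Bigl(\frac{21}{500}\Bigr)^2Q<0.35\,Q .
\]
This contradiction completes the proof of Theorem~\ref{length}.

\bigskip
Theorem~\ref{main} follows. Example~\ref{competitor} gives $\ell_k\geq\ell_k'\geq d_k-Q\geq2^{2k-1}$. Apply Theorem~\ref{length} with $n=n_k=2d_k+Q/2$ and $d=\min\{\ell_k,d_k\}$. The result is $d_k-d>\sqrt Q/3000$, and in particular $d=\ell_k$. The projective claim gives $d_k-\ell'_k>Q/64$ in the same way.

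\bigskip
One question remains open: does $d_k-\ell_k$ have the order $n_k^{1/4}$, as $d_k-\ell_k'$ does?

\begin{thebibliography}{99}
\bibitem{KWZ} M. Kiermaier, A. Wassermann, and J. Zwanzger, ``New upper bounds on binary linear codes and a $\ZF$-code with a better-than-linear Gray image,'' arXiv:1503.03394, 2015.
\bibitem{KZ} M. Kiermaier and J. Zwanzger, ``New ring-linear codes from dualization in projective Hjelmslev geometries,'' \emph{Des. Codes Cryptogr.}, vol. 66, pp. 39--55, 2013.
\bibitem{Griesmer} J. H. Griesmer, ``A bound for error-correcting codes,'' \emph{IBM J. Res. Develop.}, vol. 4, pp. 532--542, 1960.
\bibitem{BT} A. E. Brouwer and L. M. G. M. Tolhuizen, ``A sharpening of the Johnson bound for binary linear codes and the nonexistence of linear codes with Preparata parameters,'' \emph{Des. Codes Cryptogr.}, vol. 3, pp. 95--98, 1993.
\bibitem{CP} I. Czerwinski and A. Pott, ``Sidon sets, sum-free sets and linear codes,'' arXiv:2304.07906, 2023.
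\bibitem{Sidelnikov} V. M. Sidelnikov, ``On mutual correlation of sequences,'' \emph{Soviet Math. Dokl.}, vol. 12, pp. 197--201, 1971.
\bibitem{Tietavainen} A. Tiet\"av\"ainen, ``Bounds for binary codes just outside the Plotkin range,'' \emph{Inform. Control}, vol. 47, pp. 85--93, 1980.
\bibitem{Levenshtein} V. I. Levenshtein, ``Krawtchouk polynomials and universal bounds for codes and designs in Hamming spaces,'' \emph{IEEE Trans. Inf. Theory}, vol. 41, pp. 1303--1321, 1995.
\bibitem{RST} E. R\"aty, B. Sudakov, and I. Tomon, ``Positive discrepancy, MaxCut, and eigenvalues of graphs,'' arXiv:2311.02070, 2023.
\bibitem{JMTZ} Z. Jin, A. Milojevi\'c, I. Tomon, and S. Zhang, ``From small eigenvalues to large cuts, and Chowla's cosine problem,'' arXiv:2509.03490, 2025.
\bibitem{Nyberg} K. Nyberg, ``Perfect nonlinear S-boxes,'' in \emph{Advances in Cryptology -- EUROCRYPT '91}, Lecture Notes in Computer Science, vol. 547. Springer, 1991, pp. 378--386.
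\bibitem{BK} C. Beierle and L. K\"olsch, ``Linearity bounds for APN functions,'' arXiv:2609.35689, 2026.
\bibitem{FKN} E. Friedgut, G. Kalai, and A. Naor, ``Boolean functions whose Fourier transform is concentrated on the first two levels,'' \emph{Adv. in Appl. Math.}, vol. 29, pp. 427--437, 2002.
\bibitem{HKCSS} A. R. Hammons, Jr., P. V. Kumar, A. R. Calderbank, N. J. A. Sloane, and P. Sol\'e, ``The $\ZF$-linearity of Kerdock, Preparata, Goethals, and related codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 40, pp. 301--319, 1994.
\bibitem{CU} L. Carlitz and S. Uchiyama, ``Bounds for exponential sums,'' \emph{Duke Math. J.}, vol. 24, pp. 37--41, 1957.
\end{thebibliography}

\end{document}
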